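# The Limits of the Super-Graphoid Axioms on Distributive and Graphical Closure Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

The super-graphoid axioms describe conditional independence on a lattice of functional dependences. We determine the finite distributive lattices, and the graphical closure lattices of finite non-Austrian DAGs, on which these axioms are complete for finite-valued random variables. For a distributive lattice the condition is that no interval is isomorphic to $\mathbf 2^4$ or $\mathbf 3^3$. Finitely many new rules cannot restore completeness, even for three chains. On $\{0,\dots,n\}^3$, with $n$ a multiple of 12, every complete system of valid rules contains a rule with at least $n^3/72$ premises. This bound is optimal up to a constant factor.

## 1 Introduction

The manuscript *A Lattice Approach to Bayesian Networks*, cited below as LA, moves conditional independence from power sets to lattices of functional dependence. It introduces the super-graphoid axioms and asks how the independence relation and the structure of the lattice reflect each other. We study the question of when the axioms capture all the independence implications on a given lattice. Theorems 11 and 12 answer it for finite distributive lattices and for the graphical closure lattices of LA. In both classes there are arbitrarily large lattices on which the axioms cannot be improved. Theorem 14 shows that, already for a network of three disjoint paths, a complete system needs rules with a number of premises proportional to the size of the lattice.

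Two lines of earlier work are relevant. The first concerns axioms. Super-graphoids are essentially the separoids of Dawid (2001). On power sets the axioms are complete for three variables and incomplete for four, and Studený (1992) proved that no finite system of rules works for all power sets. We borrow his method of deriving rules from cyclic information identities. His theorem uses Boolean lattices of unbounded dimension, whereas our lower bound holds in dimension three, the smallest possible for distributive lattices. The classical completeness theorems restrict the statements to marginal ones (Geiger, Paz & Pearl, 1991) or saturated ones (Geiger & Pearl, 1993), or allow only two premises (Studený, 1994). Here the form and number of the statements are arbitrary.

The second line concerns entropy. According to Harremoës (2015, Theorem 14), a finite distributive lattice has no non-Shannon inequalities exactly when its dimension is at most three. We use an exact version of the positive half of this statement. It is a form of the realizability theorem for three flags (Shapiro, Shapiro & Vainshtein, 1997; Eriksson & Linusson, 2000; see Billey & Vakil, 2005, Section 4). We include a proof but do not claim this ingredient as new. Our results show that the boundary for the independence axioms lies strictly inside the boundary for Shannon's inequalities.

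## 2 Independence and completeness

All lattices and graphs are finite. A *super-graphoid* on a lattice $L$ is a set $I$ of statements $(X\perp Y\mid Z)$, with $X,Y,Z\in L$, that obeys the following axioms.

**Symmetry** $(X\perp Y\mid Z)$ implies $(Y\perp X\mid Z)$.

**Decomposition** $(X\perp Y\vee W\mid Z)$ implies $(X\perp Y\mid Z)$.

**Weak union** $(X\perp Y\vee W\mid Z)$ implies $(X\perp W\mid Z\vee Y)$.

**Contraction** $(X\perp Y\mid Z)$ and $(X\perp W\mid Z\vee Y)$ imply $(X\perp Y\vee W\mid Z)$.

**Auto-independence** $(X\perp X\mid X)$ holds.

**Forced independence** $(X\perp X\mid Z)$ implies $(X\perp Y\mid Z)$.

A statement is *trivial* if $X\le Z$ or $Y\le Z$. The last two axioms, decomposition and symmetry give all trivial statements. By contraction and decomposition, replacing $X,Y$ by $X\vee Z,Y\vee Z$ then has no effect on membership in $I$.

**Definition 1** A *representation* of $L$ is a family of finite-valued random variables $(\xi_X)_{X\in L}$ such that $\xi_{X\vee Y}$ and $(\xi_X,\xi_Y)$ determine each other. A super-graphoid is *probabilistic* if it is the conditional independence relation of a representation. The axioms are *complete on* $L$ if every super-graphoid on $L$ is probabilistic.

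A representation may have functional dependences beyond those given by $L$, and no independences are imposed in advance. Independent products show that intersections of probabilistic relations are probabilistic. Completeness therefore means that every implication valid in all representations can be derived from the axioms.

A representation has an entropy function $h(X)=H(\xi_X\mid\xi_0)$. This is a *polymatroid function*: it is increasing, submodular and zero at $0$. The statement $(X\perp Y\mid Z)$ holds exactly when the non-negative number
$$\Delta_h(X\perp Y\mid Z)=h(X\vee Z)+h(Y\vee Z)-h(Z)-h(X\vee Y\vee Z)$$
vanishes.

**Proposition 2** *Let $f:L'\to L$ be surjective and preserve joins, and let $I$ be a super-graphoid on $L$. The statements on $L'$ whose images lie in $I$ form a super-graphoid $f^*I$. If $f^*I$ is probabilistic, so is $I$. In particular, completeness on $L'$ implies completeness on $L$.*

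**Proof.** The axioms involve only joins, so they hold for $f^*I$. Suppose that $\xi$ represents $f^*I$. If $f(A)=f(B)$, then $(A\perp A\mid B)$ and $(B\perp B\mid A)$ lie in $f^*I$, so $\xi_A$ and $\xi_B$ determine each other. Choosing one preimage of each element of $L$ gives a representation of $I$. ■

A *square* is a statement $(X\perp Y\mid Z)$ in which $X$ and $Y$ are distinct upper covers of $Z$. We identify it with $(Y\perp X\mid Z)$ and call $Z$ its *base*.

**Proposition 3** *Let $S$ be a set of squares in which no base covers another base. The trivial statements, together with all $(X\perp Y\mid Z)$ such that $(X\vee Z\perp Y\vee Z\mid Z)\in S$, form a super-graphoid.*

**Proof.** Symmetry and auto-independence are clear. Forced independence holds because $(X\perp X\mid Z)$ is included only when $X\le Z$. Decomposition and weak union produce either a trivial statement or the same square.

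Consider contraction. If the first premise is trivial, the conclusion is trivial or equivalent to the second premise. Otherwise $Z\vee Y$ covers the base $Z$, so the second premise is trivial. Since $X\nleq Z\vee Y$, we get $W\le Z\vee Y$, and the conclusion is equivalent to the first premise. ■

**Example 4** Let $M$ be the lattice consisting of $0$, $1$ and four atoms $a,b,c,d$. Apply Proposition 3 to $(a\perp b\mid0)$ and $(c\perp d\mid0)$. The result is not probabilistic, because
$$\Delta_h(a\perp b\mid0)+\Delta_h(c\perp d\mid0)=\Delta_h(a\perp c\mid0)+\Delta_h(b\perp d\mid0).$$
The Boolean lattice $\mathbf 2^4$ has a join-preserving map onto $M$, which sends all sets with at least two elements to $1$.

**Example 5** Write elements of $\mathbf 3^3=\{0,1,2\}^3$ as words. Take the six squares obtained from
$$(200\perp110\mid100),\qquad(220\perp121\mid120)\tag{1}$$
by cyclic shifts of the coordinates, and the six obtained in the same way from
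$$(200\perp101\mid100),\qquad(202\perp112\mid102).\tag{2}$$
Let $[abc]$ be the sum of $h$ over the three cyclic shifts of $abc$. The sum of $\Delta_h$ over either family is
$$[200]+[110]+[220]+[211]-[100]-[210]-[120]-[221].$$
Hence family (1) implies family (2) in every representation.

Delete $012,112,022,122$ from $\mathbf 3^3$. The remaining set is closed under meets and forms a lattice $N$. The closure map $\nu:\mathbf 3^3\to N$ raises the first coordinate of each deleted element to $2$, and it preserves joins. It sends the member $(022\perp112\mid012)$ of family (1) to a trivial statement. The other five members are squares of $N$ with bases $100,010,001,120,201$, none of which covers another.

By Proposition 3 these five squares give a super-graphoid on $N$ that omits $(200\perp101\mid100)$. The identity above, applied to $h\circ\nu$, shows that it is not probabilistic. Thus the axioms are incomplete on $N$, and hence on $\mathbf 3^3$.

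## 3 Squares and cubes in a distributive lattice

Distributive lattices occur in LA as the lattices of upsets of DAGs. They are also forced by its axiom of strong lattice intersection, which derives $(X\perp Y\vee Z\mid (Y\wedge Z)\vee W)$ from $(X\perp Y\mid Z\vee W)$ and $(X\perp Z\mid Y\vee W)$. For $X=(Y\vee W)\wedge(Z\vee W)$ both premises are trivial, and the conclusion makes $X$ a function of $(Y\wedge Z)\vee W$. If functional dependence coincides with the lattice order, this is the distributive law.

Write a distributive lattice as the lattice $D(P)$ of downsets of a poset $P$. Its dimension is the width of $P$, and a poset of width at most three is a disjoint union of three chains (Dilworth, 1950). Write $K+p$ for $K\cup\{p\}$. If $K$ is a downset and $p,q$ are minimal in $P\setminus K$, then $(p,q\mid K)$ denotes the *elementary statement* $(K+p\perp K+q\mid K)$. It is a square when $p\ne q$.

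The *components* of $(X\perp Y\mid Z)$ are the elementary statements $(p,q\mid K)$ with $p\in X$, $q\in Y$ and $Z\subseteq K\subseteq X\cup Y\cup Z$. The following reduction is familiar for power sets (Matúš, 1992).

**Proposition 6** *A statement belongs to a super-graphoid on $D(P)$ if and only if all its components do.*

**Proof.** Assume $X,Y\supseteq Z$. If the statement holds, weak union with $K\cap Y$ and then with $K\cap X$ gives $(X\perp Y\mid K)$. Joining with $K$ and decomposing gives $(p,q\mid K)$.

For the converse, use induction on $|X\setminus Z|+|Y\setminus Z|$. Trivial and elementary statements need no argument, so by symmetry assume $|Y\setminus Z|\ge2$. Let $q$ be minimal in $Y\setminus Z$. The components of $(X\perp Z+q\mid Z)$ and of $(X+q\perp Y\mid Z+q)$ are components of the original statement. Both statements hold by induction, and contraction finishes the proof. ■

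For distinct minimal elements $p,q,r$ of $P\setminus K$, every super-graphoid satisfies
$$(p,q\mid K)\ \&\ (p,r\mid K+q)\iff(p,r\mid K)\ \&\ (p,q\mid K+r),\tag{3}$$
since both sides are equivalent to $(K+p\perp K+q+r\mid K)$. Likewise, for distinct minimal elements $p,q$,
$$(p,p\mid K)\iff(p,q\mid K)\ \&\ (p,p\mid K+q),\tag{4}$$
since both sides are equivalent to $(K+p\perp K+p+q\mid K)$. Put $K_p=\{u:u\ngeq p\}$. By Proposition 6 and repeated use of (4), a super-graphoid is determined by its squares and by which of the statements $(p,p\mid K_p)$ it contains.

For the rest of this section $P$ has width at most three.

**Theorem 7 (three flags)** *Every integer-valued polymatroid function $h$ on $D(P)$ is the entropy function, in bits, of a representation.*

**Proof.** The function $S\mapsto h({\downarrow}S)$ is an integer polymatroid on the subsets of $P$. By Helgason (1974), there is a matroid whose ground set is partitioned into blocks $B_p$ so that $\bigcup_{p\in S}B_p$ has rank $h({\downarrow}S)$. Let $R$ be its rank.

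Partition $P$ into three chains, and list the elements of the blocks along each chain in increasing order. Append the whole ground set to each of the first two lists, so that these lists span. Call the lists $(x_i),(y_j),(z_k)$. Let $r(i,j,k)$ be the rank of the union of their initial segments of lengths $i,j,k$. We construct increasing chains of subspaces of $V=\mathbb F_2^R$ with
$$\dim(E_i+F_j+G_k)=r(i,j,k).$$

Put
$$m(i,j)=r(i,j-1,0)+r(i-1,j,0)-r(i-1,j-1,0)-r(i,j,0)\ge0.$$
Telescoping gives $\sum_{i'>i,\,j'>j}m(i',j')=R-r(i,j,0)$. Choose a basis of $V$ and give $m(i,j)$ of its vectors the type $(i,j)$. Let $E_i$ be spanned by the vectors with first index at most $i$, and $F_j$ by those with second index at most $j$. Then $\dim(E_i+F_j)=r(i,j,0)$. Any two flags have a common adapted basis, so every pair of flags with these dimensions has this form.

We show by induction on the length of the third list that every such pair admits a third flag. Let $T$ be the downset of pairs $(i,j)$ with $r(i,j,1)>r(i,j,0)$. Suppose that $(i,j)$ is maximal in $T$. The flat spanned by the two initial segments omits $z_1$, but adding either $x_{i+1}$ or $y_{j+1}$ brings $z_1$ into it. By exchange, both additions give the same flat, so $m(i+1,j+1)=1$.

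Let $v$ be the sum of the basis vectors of type $(i+1,j+1)$, over all maximal $(i,j)\in T$. Then $v\notin E_i+F_j$ exactly when $(i,j)\in T$. Put $G_1=\langle v\rangle$, and apply the induction hypothesis to $V/G_1$ and the matroid with $z_1$ contracted.

Each downset $A$ corresponds to a triple $(i,j,k)$ with $r(i,j,k)=h(A)$. Choose a linear functional on $V$ uniformly at random, and let $\xi_A$ be its restriction to $E_i+F_j+G_k$. This is the required representation. ■

Let $p,q$ be incomparable. The elements incomparable with both form a chain $r_1<\dots<r_t$. If $K$ is the set of elements strictly below $p$ or $q$, then the squares with labels $p,q$ are
$$s_i=(p,q\mid K+r_1+\dots+r_i),\qquad 0\le i\le t.$$
We call this sequence a *line*. A *cube* is a three-element antichain. The cube $\{p,q,r_i\}$ lies on this line between its *bottom* $s_{i-1}$ and its *top* $s_i$. Each cube lies on three lines, and its three bottoms have the same base.

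A real weight $w$ on the squares is *balanced* if, at every cube $c$, the difference $w(\text{top})-w(\text{bottom})$ has the same value $\delta(c)$ on all three lines. Expanding the definition shows that $\Delta_h$ is always balanced.

**Proposition 8** *Let $w\ge0$ be balanced and let $F\subseteq P$. There is a probabilistic relation whose squares are exactly the zeros of $w$ and which contains $(p,p\mid K_p)$ exactly for $p\in F$. Consequently, a super-graphoid is probabilistic if and only if its squares are the zeros of a non-negative balanced weight.*

**Proof.** The conditions on $w$ are rational and homogeneous, so we may make $w$ integer-valued without changing its zeros. For $S\subseteq P$, let $g_S(A)$ be $1$ if $S\subseteq A$ and $0$ otherwise. Then $\Delta_{g_S}(p,q\mid K)$ is $-1$ if $\{p,q\}\subseteq S\subseteq K+p+q$, and is $0$ otherwise. Let $s_0^{pq}$ be the first square on the line of $p,q$, and put
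$$h=\sum_p a_p\,g_{\{p\}}-\sum_{\text{lines }\{p,q\}}w(s_0^{pq})\,g_{\{p,q\}}-\sum_{\text{cubes }c}\delta(c)\,g_c.$$
Then $\Delta_h=w$ on squares, so $h$ is submodular. Choose the integers $a_p$ so that $h(K_p+p)-h(K_p)$ is $0$ for $p\in F$ and $1$ otherwise. By submodularity this is the smallest increment caused by adding $p$, so $h$ is increasing. Now apply Theorem 7. ■

## 4 Completeness on distributive lattices

Let $I$ be a super-graphoid on $D(P)$, where $P$ has width at most three. Call a square *independent* if it belongs to $I$, and *dependent* otherwise.

A cube is *positive* if it has an independent bottom and a dependent top on one of its lines. It is *negative* if it has a dependent bottom and an independent top on one of its lines. By (3), all three tops of a positive cube are dependent, and all three bottoms of a negative cube are dependent. In particular, no cube is both positive and negative.

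**Definition 9** A *zigzag* is a sequence of cubes that are alternately positive and negative, such that consecutive cubes lie on a common line with the positive cube lower, and consecutive steps use different lines. Cubes may be repeated.

**Proposition 10** *If $I$ has no infinite zigzag, then $I$ is probabilistic.*

**Proof.** A *segment* is a non-empty run of consecutive dependent squares on a line such that the cube just below it, if there is one, is positive, and the cube just above it, if there is one, is negative. These cubes are its *ends*.

Every dependent square lies in a segment, namely its maximal run. A positive cube is the lower end of a segment on each of its three lines: start at its top and go up as long as the squares are dependent. Similarly, a negative cube is the upper end of a segment on each of its lines.

Given a dependent square $s$, build a tree of segments, allowing repetitions. The root is a segment containing $s$. At each end of the root, attach two segments with that end, one on each of the other two lines. Do the same at the far end of every new segment, if it has one. An infinite branch would give an infinite zigzag, so the tree is finite by König's lemma.

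Let $w_s$ be the sum of the indicator functions of the segments in the tree. A segment contributes $+1$ to the difference between top and bottom at its lower end, $-1$ at its upper end, and $0$ elsewhere. The ends are grouped in triples of equal sign, one on each line of a cube. Hence $w_s$ is balanced. The sum of all the $w_s$ is positive exactly on the dependent squares, and Proposition 8 applies. ■

Let $2+2+2$ denote the poset consisting of three two-element chains with no other comparabilities.

**Theorem 11** *For any finite distributive lattice $L=D(P)$ the following conditions are equivalent.*

1. *The super-graphoid axioms are complete on $L$.*
2. *$P$ has no four-element antichain and no induced subposet $2+2+2$.*
3. *$L$ has no interval isomorphic to $\mathbf 2^4$ or $\mathbf 3^3$.*

**Proof.** We use the following fact repeatedly: an element incomparable with $a$ and $b$ is incomparable with everything between them.

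1 ⇒ 2. For $Q\subseteq P$, the map $A\mapsto A\cap Q$ preserves joins and maps $D(P)$ onto $D(Q)$. Apply Proposition 2 and Examples 4 and 5.

2 ⇒ 1. By Proposition 10 it is enough to exclude infinite zigzags. Partition $P$ into three chains, so that cubes are triples $(x,y,z)$. Each step of a zigzag changes one coordinate. Consecutive steps change different coordinates, one upwards and the other downwards.

In an infinite zigzag some coordinate is both raised and lowered. Choose two such steps as close together as possible, say in the coordinate $x$. The rest of the argument is invariant under reversing the order of $P$, so assume that the first step raises $x$. No step between the two changes $x$, and the number of steps between them is positive and even. After naming the other coordinates suitably, this part of the zigzag is
$$(x',y_0,z_0),\ (x,y_0,z_0),\ (x,y_1,z_0),\ (x,y_1,z_1),\ \dots,\ (x,y_k,z_k),\ (x'',y_k,z_k),$$
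where $k\ge1$, $x',x''<x$, $y_0>\dots>y_k$ and $z_0<\dots<z_k$.

Let $x^*=\max(x',x'')$. It lies between $x'$ and $x$, so it is incomparable with $y_0$ and $z_0$. It lies between $x''$ and $x$, so it is incomparable with $y_k$ and $z_k$. Hence it is also incomparable with $y_1$ and $z_1$.

Moreover, $y_0$ and $z_1$ are incomparable, because $y_0<z_1$ would give $y_1<z_1$, and $z_1<y_0$ would give $z_0<y_0$. All other pairs from different chains among $\{x^*,x\}$, $\{y_1,y_0\}$ and $\{z_0,z_1\}$ occur in a displayed cube. These six elements form an induced $2+2+2$, a contradiction.

2 ⇔ 3. An interval $[A,B]$ is isomorphic to $D(B\setminus A)$, so a forbidden interval gives a forbidden subposet. Conversely, let $Q$ be a forbidden subposet. If $Q$ is $2+2+2$, the fact above lets us shrink each of its chains to a covering pair. In either case $Q$ is then convex, and $[{\downarrow}Q\setminus Q,\ {\downarrow}Q]$ is an interval isomorphic to $D(Q)$. ■

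For example, the axioms are complete on $\{0,\dots,m\}\times\{0,\dots,n\}\times\{0,1\}$. This lattice describes the histories of two processes of any finite lengths together with one further variable. Completeness is lost as soon as three processes are each observed twice.

## 5 Completeness on graphical closure lattices

Following LA, a DAG is *non-Austrian* if no parent of a node is an ancestor of another parent of that node. The graphical closure $cl(A)$ consists of the nodes $v$ such that every directed path from a parentless node to $v$ meets $A$, where endpoints count. A set is closed exactly when it contains every node whose parent set is non-empty and lies in the set. The closed sets form the *graphical closure lattice*. As in Definition 1, representations need not make the parentless nodes independent. Their independence can be included among the premises of an implication.

Order the nodes by putting $u\le v$ when $u\in cl(\{v\})$, and call this poset $P$. This is the dominator order. Closed sets are downsets of $P$, and the atoms of the lattice are the singletons of the minimal elements. We need three standard facts.

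* (a) If $u<v$, then $v$ is an ancestor of $u$.
* (b) The elements above any node $u$ form a chain.
* (c) If $u<v$ and $t$ is a parent of $u$, then $t\le v$.

Fact (a) is immediate, and (c) follows by extending a path from $t$ to $u$. For (b), let $v,v'\ge u$, with $v$ before $v'$ on some path to $u$. A path from a parentless node to $v'$ that avoids $v$ could be continued to $u$ while still avoiding $v$. Thus $v'\le v$.

**Theorem 12** *The super-graphoid axioms are complete on the graphical closure lattice $L$ of a finite non-Austrian DAG if and only if both of the following conditions hold.*

1. *$L$ has at most three atoms.*
2. *If $P$ contains an induced $2+2+2$, then some atom of $L$ lies below the join of two other atoms.*

**Proof.** Four atoms, together with $0$ and $1$, form a meet-closed copy of $M$. The closure map onto this copy preserves joins. Condition 1 is therefore necessary by Example 4, and we assume it from now on.

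By (b), incomparable nodes have no common lower bound, so $P$ has width at most three. The map $cl:D(P)\to L$ is surjective and preserves joins. If $P$ has no induced $2+2+2$, the axioms are complete by Theorem 11 and Proposition 2.

Suppose that $P$ has an induced $2+2+2$. Then it has exactly three minimal elements $x_1,y_1,z_1$. Let $X=\{x_1<x_2<\cdots\}$ be the chain of nodes that lie above $x_1$ and above no other minimal element. Define $Y$ and $Z$ similarly. These chains are downsets, and the cubes are exactly the triples in $X\times Y\times Z$. Each chain has at least two elements.

A node with a single parent lies below that parent. If no node has two parents, it follows that $L=D(P)$. Then condition 2 fails, and the axioms are incomplete by Theorem 11.

Now let $u$ have at least two parents. They are pairwise incomparable by (a), because the DAG is non-Austrian. By (a) and (c) they are also incomparable with $u$. Hence there are exactly two parents, and we may assume that $u\in X$ and that its parents are $y_i$ and $z_j$. By (c), $u$ is the largest element of $X$.

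A second node with two parents would likewise be the largest element of $Y$ or $Z$, and would have a parent in $X$. It and $u$ would then be ancestors of each other. Thus $u$ is the only such node, and for every downset $A$,
$$cl(A)=\begin{cases}A\cup X&\text{if }y_i,z_j\in A,\\ A&\text{otherwise.}\end{cases}$$
In particular, condition 2 holds exactly when $i=j=1$.

*The case $(i,j)\ne(1,1)$.* By symmetry assume $j\ge2$. Put $Q=\{x_1,x_2,y_1,y_2,z_1,z_2\}$ and identify $D(Q)$ with $\mathbf 3^3$. The map $\varphi(A)=\nu(A\cap Q)$ preserves joins and maps $D(P)$ onto $N$. A downset containing $y_i,z_j$ contains $y_1,z_2$, so $\varphi(cl(A))=\varphi(A)$. Hence $\varphi$ restricts to a join-preserving map of $L$ onto $N$. The axioms are incomplete by Example 5.

*The case $i=j=1$.* Let $I$ be a super-graphoid on $L$, and consider $cl^*I$ on $D(P)$. For a cube $(x,y_s,z_t)$ with $s,t\ge2$, the bases of all its faces contain $y_1,z_1$, so their closures contain $x$. Its bottom and top on the line of $x,y_s$ are therefore both independent. Such a cube is neither positive nor negative. Consequently, a zigzag cannot raise one of $y,z$ and lower the other in the next step.

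An infinite zigzag must change $x$ infinitely often, since otherwise $y$ would eventually move forever in one direction. It therefore has a step lowering $x$ after which the next change of $x$ raises it. There are at least two steps in between. The first raises one of $y,z$ and the second lowers the other, which we have just excluded. By Propositions 10 and 2, $I$ is probabilistic. ■

**Example 13** Start with the arrows $x_2\to x_1$, $y_2\to y_1$ and $z_2\to z_1$. If $x_2$ is given the parents $y_1,z_1$, the axioms are complete on the graphical closure lattice. If it is given the parents $y_1,z_2$, the lattice is $N$ and the axioms are incomplete.

## 6 Long rules

A *rule* on $L$ consists of a set of statements, its premises, and one conclusion. It is *valid* if it holds in every representation. Let $\rho(L)$ be the least $k$ such that every valid rule on $L$ can be derived from valid rules on $L$ with at most $k$ premises. If the super-graphoid axioms are complete on $L$, then $\rho(L)\le2$.

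The lattice $L_n=\{0,\dots,n\}^3$ is the graphical closure lattice of three disjoint directed paths with $n$ nodes each.

**Theorem 14** *If $n$ is a positive multiple of $12$, then*
$$n^3/72\le\rho(L_n)<(n+1)^3.$$

**Proof.** *Upper bound.* A set of premises cuts out a face of the rational cone of polymatroid functions. By Theorem 7, a conclusion $\tau$ is valid exactly when $\Delta_h(\tau)$ vanishes on this face. Go through the premises and keep only those that shrink the current face. Each premise that is kept lowers the dimension, so at most $|L_n|-1$ are kept.

For the lower bound, identify cubes with their bases in $\{0,\dots,n-1\}^3$ and squares with their faces. Lines then run parallel to the coordinate axes. We read axis indices modulo $3$.

*Step 1: a long cycle.* Put $m=n/6$. Since $m$ is even, the grid graph on $\{0,\dots,m-1\}^3$ has a Hamiltonian cycle. Orient it, apply $v\mapsto3v+(1,1,1)$, and subdivide it into unit steps.

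Suppose that the cycle enters a corner by $e_i$ and leaves it by $e_j$, and let $k$ be the third axis. Replace the first outgoing step by
$$e_i,\ -e_j,\ e_k,\ -e_i,\ e_j,\ e_j,\ -e_k.$$
At a corner with steps $-e_i,-e_j$, use the negatives of these steps. Each detour stays in the $3\times3\times3$ box centred at its corner and repeats no vertex of the cycle. These boxes are disjoint. We obtain a simple cycle in $\{0,\dots,3m-1\}^3$ with the following property:

> Two consecutive steps are either equal, or have different axes and opposite signs.

Double all coordinates and subdivide again. The result is a simple directed cycle $C$ of cubes with the same property, and
$$|C|\ge6m^3=n^3/36.$$
Call a cube *even* if all its coordinates are even, and a *midpoint* if exactly one is odd. The cycle alternates between these two kinds. It passes straight through each of its midpoints along the odd axis.

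*Step 2: the premises.* Let $c\in C$ have outgoing step $\varepsilon e_i$, where $\varepsilon=\pm1$. Define
$$j(c)=\begin{cases}i+1&\text{if $c$ is a midpoint,}\\ i+2&\text{if $c$ is even and $C$ passes straight through it,}\\ \text{the incoming axis}&\text{if $c$ is a corner.}\end{cases}$$
The *cap* $s(c)$ is the face of $c$ in direction $-\varepsilon e_{j(c)}$. At a corner this is the face straight ahead on arrival. In particular, $C$ never enters a cube through that cube's cap.

If $j=j(c)$, the coordinates $c_j$ and $c_{j+1}$ are even. This has two consequences.

* (i) A cap perpendicular to axis $j$ belongs to the adjacent cube whose $j$th coordinate is even. In particular, different cubes have different caps.
* (ii) A line parallel to axis $j$ can contain a cap only if its coordinate $j+1$ is even.

Let $S$ be the set of caps.

*Step 3: $S$ implies a square outside $S$.* A *potential* is a triple of real functions $\alpha_1,\alpha_2,\alpha_3$ on the cubes with $\alpha_1+\alpha_2+\alpha_3=0$. Extend them by zero to $\mathbb Z^3$. For the square $s$ between $c$ and $c+e_i$, put $\partial\alpha(s)=\alpha_i(c)-\alpha_i(c+e_i)$. Summation by parts gives
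$$\sum_s w(s)\,\partial\alpha(s)=\sum_c\sum_i\alpha_i(c)\bigl(w(\mathrm{top}_i\,c)-w(\mathrm{bottom}_i\,c)\bigr).$$
Thus the vectors $\partial\alpha$ form the orthogonal complement of the space of balanced weights.

For $c\in C$ with outgoing step $\varepsilon e_i$, put $\beta_i(c)=-\varepsilon$ and $\beta_{j(c)}(c)=\varepsilon$. Let all other values of $\beta$ be zero. This is a potential, and its non-zero entries split into two kinds of blocks.

* On a straight stretch of $C$ with step $\varepsilon e_i$, including both of its corners, $\beta_i$ is constantly $-\varepsilon$. This block contributes $-1$ to $\partial\beta$ at the cap of its last corner and $+1$ at the face at its opposite end.
* At a cube $c\in C$ that is not a corner, the entry $\beta_{j(c)}(c)$ contributes $-1$ at $s(c)$ and $+1$ at the opposite face of $c$.

All negative contributions fall on caps. A non-negative balanced weight that vanishes on $S$ therefore vanishes wherever there is a positive contribution. Let $s^*$ be the face opposite the cap of some midpoint of $C$. Then the rule $S\Rightarrow s^*$ is valid, and $s^*\notin S$ by (i).

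*Step 4: with one premise removed, no new square follows.* Fix $c^0\in C$ and put $S'=S\setminus\{s(c^0)\}$. We claim that some balanced weight is zero on $S'$ and positive elsewhere. If not, the theorem of the alternative for linear inequalities gives a non-zero potential $\alpha$ with $\partial\alpha\ge0$ outside $S'$.

Say that a cube $c$ has the *arrow* $d=\varepsilon e_i$ if $\varepsilon\alpha_i(c)<0$. The inequality on $\partial\alpha$ implies:

> An arrow $d$ at $c$ either points at a face of $c$ in $S'$, or is also an arrow at $c+d$.

Since $\alpha$ vanishes outside the box, following an arrow eventually leads to a cap. By (ii), an arrow along axis $j$ at $c$ forces $c_{j+1}$ to be even. Since the $\alpha_i$ sum to zero, a cube with an arrow has two arrows with different axes and opposite signs. Hence only even cubes and midpoints can have arrows.

Suppose that a midpoint $c$ with odd coordinate $i$ has arrows. Their axes must be $i$ and $i+1$. The cubes $c\pm e_{i+1}$ have no arrows, so the arrow along axis $i+1$ points at a cap in $S'$. By (i), this cap belongs to $c$. Thus $c\in C$ and $s(c)\in S'$. The other arrow has the opposite sign, so it is the outgoing step of $C$. It does not point at a cap, by (i) and because $C$ never enters a cube through its cap. It is therefore also an arrow at the successor of $c$.

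Suppose that an even cube $c$ has an arrow $d$. One possibility is that $d$ points at a cap in $S'$, which by (i) belongs to $c$. Otherwise $d$ is an arrow along the odd axis of the midpoint $c+d$. The preceding paragraph then shows that $c\in C$ and that $d$ is its outgoing step. Each possibility accounts for at most one arrow, so both occur.

In either case, a cube with arrows lies on $C$, has its cap in $S'$, and has a successor with arrows. Going around $C$ gives $s(c^0)\in S'$, a contradiction. This proves the claim.

By Proposition 8 with $F=\varnothing$, and by (4), for each $c\in C$ there is a probabilistic relation $I_c$ whose elementary statements are exactly the squares in $S\setminus\{s(c)\}$.

*Step 5: a statement whose components all lie in $S$ has at most two components.* Let $(X\perp Y\mid Z)$ be such a statement, with $X,Y>Z$. The vectors $X-Z$ and $Y-Z$ have disjoint supports, since no component has the form $(p,p\mid Z)$.

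Suppose that the supports together use all three axes. Then the cube with base $Z$ has both faces in $S$ along two different axes, which we may write as $j-1$ and $j$. By (ii) for axis $j-1$, its $j$th coordinate is even. By (i), it then owns two caps, which is impossible.

The components therefore form a rectangle of squares perpendicular to a single axis $j$. By (i) and (ii), their owners form one row of consecutive cubes along axis $i=j-1$, alternately even cubes and midpoints. Any three consecutive cubes in this row would include a midpoint and its successor $c'$ on $C$. But $j(c')$ is $i$ or $i+2$, whereas all cubes in the row have $j(\cdot)=i+1$. So the row has at most two cubes.

*Step 6: conclusion.* Let $J=\bigcup_{c\in C}I_c$, and suppose that $2k<|C|$. By Proposition 6 and Step 5, any $k$ statements of $J$ have at most $2k$ components in total. They therefore lie in a common $I_c$, which also contains all their valid consequences. Thus $J$ is closed under all valid rules with at most $k$ premises. It contains $S$ but not $s^*$, so these rules cannot derive $S\Rightarrow s^*$. Hence $\rho(L_n)\ge|C|/2\ge n^3/72$. ■

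## 7 Discussion

For finite distributive lattices there are two different thresholds. Shannon's inequalities suffice until an interval $\mathbf 2^4$ appears. The super-graphoid axioms suffice until an interval $\mathbf 2^4$ or $\mathbf 3^3$ appears.

Between these thresholds, implication remains easy to decide. By Theorem 7 it is a linear programming problem of size polynomial in the lattice. Nevertheless, a finite list of axiom schemes of the kind used in LA has a bounded number of premises, even if the schemes use meets or side conditions on the lattice. By Theorem 14, no such list of valid schemes is complete for all networks of three disjoint paths.

We have not classified all finite lattices. Proposition 2 extends our positive results to join-preserving images, and our negative results to all lattices with a join-preserving map onto $M$ or $N$. The proofs show that these two lattices are the only obstructions within the two classes studied here. The obstructions for arbitrary lattices remain to be determined.

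## References

*A Lattice Approach to Bayesian Networks.* Manuscript. Cited as LA.

Billey, S., & Vakil, R. 2005. *Intersections of Schubert varieties and other permutation array schemes.* arXiv:math/0502468.

Dawid, A. P. 2001. Separoids: a mathematical framework for conditional independence and irrelevance. *Annals of Mathematics and Artificial Intelligence*, **32**, 335–372.

Dilworth, R. P. 1950. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, **51**, 161–166.

Eriksson, K., & Linusson, S. 2000. A decomposition of $Fl(n)^d$ indexed by permutation arrays. *Advances in Applied Mathematics*, **25**, 212–227.

Geiger, D., Paz, A., & Pearl, J. 1991. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation*, **91**, 128–141.

Geiger, D., & Pearl, J. 1993. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, **21**, 2001–2021.

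Harremoës, P. 2015. *Lattices with non-Shannon inequalities.* arXiv:1502.04336.

Helgason, T. 1974. Aspects of the theory of hypermatroids. *In: Hypergraph Seminar.* Lecture Notes in Mathematics, vol. 411. Springer.

Matúš, F. 1992. On equivalence of Markov properties over undirected graphs. *Journal of Applied Probability*, **29**, 745–749.

Shapiro, B., Shapiro, M., & Vainshtein, A. 1997. On combinatorics and topology of pairwise intersections of Schubert cells in $SL_n/B$. *In: The Arnold–Gelfand Mathematical Seminars.* Birkhäuser.

Studený, M. 1992. Conditional independence relations have no finite complete characterization. *In: Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, vol. B. Kluwer.

Studený, M. 1994. Semigraphoids are two-antecedental approximations of stochastic conditional independence models. *In: Proceedings of the 10th Conference on Uncertainty in Artificial Intelligence.* arXiv:1302.6847.
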